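\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{A Kalman-type criterion for damping control systems\\ with time-proportional delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear control systems of retarded or neutral type with constant coefficients and finitely many time-proportional delays. The number of controls and the contraction ratios are arbitrary. We describe by a finite algebraic test all initial states that can be brought to permanent rest. This set does not depend on the time allowed, and we find the exact order of the least energy as that time tends to zero. For a retarded system with $n$ states, one delay and an undelayed control, the test is a Kalman-type rank condition with $n(n+1)/2$ blocks, and this number is sharp. We also obtain a necessary and sufficient condition for damping all histories given at a positive time. On a finite temporal tree whose rays satisfy this condition, the minimum-energy problem is uniquely solvable and leads to Kirchhoff-type conditions, provided that the horizons are long and the neutral terms on the root edge are small.
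\end{abstract}

\section{Introduction}

The task of bringing a system with aftereffect to permanent rest, known as the damping problem, goes back to Krasovskii \cite{Kr}. Its minimum-energy version was solved by Skubachevskii \cite{Sk} for a neutral equation with constant delay. Buterin \cite{Bu} carried the problem over to temporal trees, whose vertices represent the branching of scenarios. For a time-proportional delay, that is, for the pantograph equation \cite{KM}, the basic result is due to Rossovskii. It concerns the scalar equation
\[
y'(t)+ay'(q^{-1}t)+by(t)+cy(q^{-1}t)=u(t),\qquad t>0,\quad q>1.
\]

\begin{theorem}[\cite{Ro}, see also \cite{Le}]
If $|a|\ne q^{-1/2}$, then exactly one of the functions $y\in W_2^1[0,T]$ with $y(0)=y_0$ and $y=0$ on $[q^{-1}T,T]$ minimizes $\|u\|_{L_2(0,T)}$.
\end{theorem}

Lednov \cite{Le}, whose paper is our starting point, obtained the corresponding result for $a=0$ on a tree and derived Kirchhoff-type conditions for the optimal trajectory.

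In \cite{Sk,Bu,Ro,Le}, every equation has a control of its own. Any function is then a trajectory, so damping is always possible and only its optimization is at issue. With fewer controls than states, one must first decide whether the system can be damped at all. Without delay, this is settled by the Kalman rank condition \cite{Ka}. For constant delays, the answer is given in terms of the characteristic matrix. It was obtained by Colonius \cite{Co} for a retarded system with one delay and by Olbrot and Pandolfi \cite{OP} for a wider class; see \cite{RSB,BRS} for neutral systems and for the history of the question. Rank conditions for certain systems with convolution memory are given in \cite{CZZ}.

A system with proportional delays is not invariant under time shifts and has no characteristic matrix. Conditions for its asymptotic stabilization appear in \cite{EZY}, but, to our knowledge, no criterion for its damping has been available.

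Here we give such a criterion for all systems with constant coefficients and finitely many proportional delays. Neutral terms, delayed controls and multiplicatively independent contraction ratios are allowed. Theorem~\ref{Tstate} describes the initial states that can be damped and the order of the energy needed to do so quickly. Theorem~\ref{Thist} characterizes the systems for which every history given at a positive time can be damped.

The method is to turn the system, by the Mellin transform, into a family of discrete-time control systems. Their finitely supported trajectories are then converted back into compactly supported solutions. Producing solutions from one free function is in the spirit of Gromov \cite[Section 2.3.8]{Gr} and of Fliess and Mounier \cite{FM}. In Section~6, we also use H\"ormander's $\bar\partial$-method \cite{Ho} and the standard argument for the simplicity of a quantum torus (cf.\ \cite{MP}).

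Section~2 presents the results for a single contraction, and Section~3 states the general problem. The reduction to a difference system is made in Section~4. The two criteria are proved in Sections~5 and~6. In Section~7, the second one is applied to temporal trees.

\section{System with one contraction}

Let $q>1$, $y(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, and consider the system with constant real matrices
\begin{equation}\label{one}
y'(t)=A_0y(t)+A_1y(q^{-1}t)+Bu(t),\qquad t>0.
\end{equation}
We say that $y_0$ \emph{can be damped by the time $T$} if there is a solution $(y,u)\in W_2^1[0,\infty)\times L_2(0,\infty)$ with $y(0)=y_0$ and
\begin{equation}\label{rest}
y(t)=0\ \text{ for } t\ge q^{-1}T,\qquad u(t)=0\ \text{ for } t\ge T.
\end{equation}
Such a solution is called a \emph{damping pair}. The infimum of $\|u\|_{L_2}^2$ over these pairs is denoted by $\mathcal J_T(y_0)$. Put
\[
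K_N:=\bigl[B,\ (A_0+qA_1)B,\ \dots,\ (A_0+qA_1)(A_0+q^2A_1)\cdots(A_0+q^{N-1}A_1)B\bigr].
\]

\begin{theorem}\label{Tone}
Let $N=n(n+1)/2$. For system \eqref{one}, the following assertions hold.
\begin{enumerate}
\item[(i)] For each $T>0$, a state $y_0$ can be damped by the time $T$ if and only if $y_0\in\ran K_N$.
\item[(ii)] If $0\neq y_0\in\ran K_N$ and $\kappa$ is the least index with $y_0\in\ran K_\kappa$, then $\mathcal J_T(y_0)\asymp T^{1-2\kappa}$ as $T\to0$.
\item[(iii)] Let $t_0>0$. All initial functions in $W_2^1[q^{-1}t_0,t_0]$ can be damped in finite time if and only if $\rank K_N=n$.
\end{enumerate}
\end{theorem}

For $A_1=0$, assertion (ii) reduces to the growth rate found by Seidman \cite{Se}. In that case $\kappa\le n$ by the Cayley--Hamilton theorem. With a delay, the exponent can be quadratic in $n$.

\begin{theorem}\label{Tsharp}
For every $n\ge1$ and $q>1$, there is a system \eqref{one} with $p=1$ such that $\rank K_{N-1}<\rank K_N=n$ for $N=n(n+1)/2$. All its initial states can be damped, and $\mathcal J_T(y_0)\asymp T^{1-n-n^2}$ as $T\to0$ for all $y_0$ outside a hyperplane.
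\end{theorem}

\begin{example}
Let $y_1'(t)=y_2(q^{-1}t)-\mu y_2(t)$ and $y_2'=u$. By Theorem~\ref{Tone}, all states can be damped if and only if $\mu\ne q$. For $\mu=q$, the obstruction is the conserved quantity $y_1(t)+q\int_{t/q}^ty_2(s)\,ds$. The system obtained by ignoring the delay loses controllability at a different value, $\mu=1$.
\end{example}

\section{Statement of the general problem}

Fix any numbers $1=q_0<q_1<\dots<q_r=q$, $r\ge1$, and consider the system
\begin{equation}\label{sys}
\ell(y,u)(t):=\sum_{i=0}^r\Bigl(E_iy'(q_i^{-1}t)-A_iy(q_i^{-1}t)-B_iu(q_i^{-1}t)\Bigr)=0,\qquad t>0,
\end{equation}
where $E_i,A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times p}$ and $E_0=I$. Damping pairs and $\mathcal J_T$ are defined as in Section~2. As in the variational setting of Theorem~1, this definition does not require the Cauchy problem at $t=0$ to be uniquely solvable. Put
\[
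E(z):=\sum_{i=0}^r E_iq_i^z,\quad A(z):=\sum_{i=0}^r A_iq_i^z,\quad B(z):=\sum_{i=0}^r B_iq_i^z,\quad \Delta(z):=\det E(z).
\]
Since $E(z)\to I$ as $\re z\to-\infty$, we have $\Delta\not\equiv0$.

A \emph{chain} is a sequence of vector functions $\xi_j(z)$, $j\ge0$, and $\eta_j(z)$, $j\ge1$, such that
\begin{equation}\label{chain}
E(z+j)\xi_{j-1}(z)=A(z+j)\xi_j(z)+B(z+j)\eta_j(z)
\end{equation}
for all $j\ge1$. It is \emph{regular} if these functions are analytic at $z=0$ and real for real $z$. It has \emph{length $N$} if $\xi_j=0$ for $j\ge N$ and $\eta_j=0$ for $j>N$. Let $\mathcal D_N\subset\mathbb R^n$ be the space of values $\xi_0(0)$ of regular chains of length $N$. Then $\{0\}=\mathcal D_0\subset\mathcal D_1\subset\cdots$.

Define $\Phi_0:=I$, $\Phi_j(z):=\Phi_{j-1}(z)E(z+j)^{-1}A(z+j)$ and the block row
\[
K_N(z):=\bigl[\Phi_{j-1}(z)E(z+j)^{-1}B(z+j)\bigr]_{j=1}^N.
\]
Iteration of \eqref{chain} gives
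\begin{equation}\label{iter}
\xi_k(z)=K_N(z+k)\operatorname{col}\bigl(\eta_{k+1}(z),\dots,\eta_{k+N}(z)\bigr)+\Phi_N(z+k)\xi_{k+N}(z).
\end{equation}
Consequently,
\begin{equation}\label{ran}
\mathcal D_N=\ran K_N(0)\quad\text{if}\quad \Delta(1)\cdots\Delta(N)\ne0.
\end{equation}
This covers all retarded systems, and for \eqref{one} we have $K_N(0)=K_N$. In the remaining cases, $\mathcal D_N$ is computed from a Smith form, as in Lemma~\ref{Lsmith} below.

A \emph{history} at $t_0>0$ is an element of $W_2^1[q^{-1}t_0,t_0]\times L_2(q^{-1}t_0,t_0)$. It can be damped by the time $T$ if it extends to a pair $(y,u)\in W_2^1\times L_2$ on $[q^{-1}t_0,\infty)$ that satisfies \eqref{sys} for $t>t_0$ and obeys \eqref{rest}. For histories, we will need two conditions.
\begin{enumerate}
\item[(K)] If real rows $\psi_1,\psi_2,\dots$ satisfy $\psi_kB(k)=0$ and $\psi_kA(k)=\psi_{k+1}E(k+1)$ for all $k\ge1$, then they all vanish.
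\item[(H)] For each $s>0$, there is $c>0$ such that $|\psi E(z)|+|\psi B(z)|\ge c|\psi|$ for $|\re z|\le s$ and all complex rows $\psi$.
\end{enumerate}
If $\Delta(k)\ne0$ for all integers $k\ge1$, the recursion in (K) reads $\psi_kE(k)=\psi_1E(1)\Phi_{k-1}(0)$. Then (K) means that $\rank K_N(0)=n$ for some $N$. Condition (H) holds for every retarded system. It is a Hautus-type condition on the principal part, analogous to those known for constant delays \cite{RSB,CFMS}.

\section{Reduction to a difference system}

Let $\mathcal E$ be the ring of finite sums $f(z)=\sum c_\rho\rho^z$ with $\rho>0$ and $c_\rho\in\mathbb R$. By Rolle's theorem, a nonzero sum with $l$ terms has fewer than $l$ real zeros. Let $\mathbb F$ be the field of fractions of $\mathcal E$, and let $\mathbb F_0$ consist of its elements with no pole at $z=0$. We write $f^{[j]}(z):=f(z+j)$.

For functions $x$ on $(0,\infty)$ that vanish for large $t$, put
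\[
(fx)(t):=\sum c_\rho x(\rho^{-1}t),\qquad \partial x:=x',\qquad (\partial^{-1}x)(t):=-\int_t^\infty x(s)\,ds.
\]
Then $\ell(y,u)=E\partial y-Ay-Bu$, and
\begin{equation}\label{comm}
f\partial^j=\partial^jf^{[j]},\qquad j\in\mathbb Z.
\end{equation}
If, in addition, $x\in L_2$, we define for $\re z>1/2$
\[
\hat x(z):=\int_0^\infty t^{z-1}x(t)\,dt,\qquad \tilde x(z):=\frac{\cos\pi z}{\Gamma(z)}\,\hat x(z).
\]
A change of variable and integration by parts give
\begin{equation}\label{mellin}
\widetilde{fx}=f\tilde x,\qquad \widetilde{\partial^{-1}x}(z)=\tilde x(z+1),\qquad (\partial^{-k}x)(0)=\tilde x(k),\quad k=1,2,\dots
\end{equation}
For a damping pair, the formula $\tilde y(z)=\widetilde{y'}(z+1)$ continues $\tilde y$ analytically to $\re z>-1/2$, and $\tilde y(0)=y(0)$. Transforming \eqref{sys}, we see that
\begin{equation}\label{pairchain}
\xi_j(z)=\tilde y(z+j),\qquad \eta_j(z)=\tilde u(z+j)
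\end{equation}
is a regular chain with $\xi_0(0)=y(0)$. The aim of this section is to replace it by a chain of finite length.

\begin{lemma}\label{Lsmith}
For each matrix $P$ over $\mathcal E$, there are $C$ and $\nu$ with the following property. For every real vector function $X$ analytic at $0$, there is a vector $X^0$ over $\mathbb F_0$ such that
\[
PX^0=0,\qquad |X(0)-X^0(0)|\le C\sum_{i=0}^{\nu}|(PX)^{(i)}(0)|.
\]
\end{lemma}

\begin{proof}
Each nonzero element of $\mathbb F_0$ is a unit times a power of $q^z-1$. Hence $P$ has a Smith form $P=U\Sigma W$, where $U,W$ are invertible over $\mathbb F_0$ and $\Sigma$ is a rectangular diagonal matrix whose nonzero entries are powers of $q^z-1$. Let $\Pi$ be the coordinate projection corresponding to the zero columns of $\Sigma$. Put $X^0:=W^{-1}\Pi W(0)X(0)$, so that $PX^0=0$. Since $\Sigma WX=U^{-1}PX$, the vector $(I-\Pi)W(0)X(0)$ is a fixed linear function of finitely many Taylor coefficients of $PX$. This gives the estimate.
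\end{proof}

Let $\mathcal V_N\subset\mathbb F^n$ be the span over $\mathbb F$ of the columns of $K_N(z)$, with $\mathcal V_0=\{0\}$. The identity
\[
K_{N+1}(z)=E(z+1)^{-1}\bigl[B(z+1),\ A(z+1)K_N(z+1)\bigr]
\]
shows that $\mathcal V_N=\mathcal V_{N+1}$ implies $\mathcal V_{N+1}=\mathcal V_{N+2}$. Thus these spaces increase strictly until they stabilize, and all of them lie in $\mathcal V:=\mathcal V_n$.

\begin{lemma}\label{Ltors}
If a row $w$ over $\mathbb F$ annihilates $\mathcal V$, then $w\tilde y\equiv0$ for every damping pair $(y,u)$.
\end{lemma}

\begin{proof}
Clearing denominators, we may assume that $w$ has entries in $\mathcal E$. Put $x:=wy$. By \eqref{iter} and \eqref{pairchain}, we have $\tilde x(z)=w(z)\Phi_N(z)\tilde y(z+N)$ for every $N$. In particular,
\[
\tilde x(z+k)=w(z+k)\Phi_{n-k}(z+k)\,\tilde y(z+n),\qquad k=\overline{0,n}.
\]
The $n+1$ rows multiplying $\tilde y(z+n)$ are linearly dependent over $\mathbb F$. So there are $c_k\in\mathcal E$, not all zero, with $\sum_kc_k(z)\tilde x(z+k)=0$. By \eqref{mellin}, this means $\sum_kc_k\partial^{-k}x=0$. For $h:=\partial^{-n}x$, the last relation takes the form
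\[
\sum_\rho\bigl(P_\rho(\partial)h\bigr)(\rho^{-1}t)=0,\qquad t>0,
\]
where the sum is finite and nonempty, and the $P_\rho$ are nonzero polynomials.

Suppose that $h\ne0$, and let $\tau>0$ be the right end of its support. Let $\rho_*$ be the largest $\rho$ in the sum. If $\varepsilon>0$ is small and $\rho_*^{-1}t>\tau-\varepsilon$, then $\rho^{-1}t>\tau$ for all other $\rho$. Hence $P_{\rho_*}(\partial)h=0$ on $(\tau-\varepsilon,\infty)$. As $h$ vanishes beyond $\tau$, it vanishes on this whole interval, which is a contradiction. Therefore $x=0$.
\end{proof}

\begin{lemma}\label{Lstab}
There is an integer $k$ with $0\le k<\binom{n^3+n^2+r}{r}$ such that $\mathcal D_{k+n}$ contains every $\mathcal D_N$ and every state that can be damped. For system \eqref{one}, one can take $k\le n(n-1)/2$.
\end{lemma}

\begin{proof}
Let $s=\dim\mathcal V$. Since $\dim\mathcal V_i\ge\min(i,s)$, we can choose a basis of $\mathcal V$ among the columns of $K_n(z)$ so that its $i$th vector lies in one of the first $i$ blocks. These columns contain a nonsingular $s\times s$ submatrix. Let $D$ be its determinant. Padding its inverse with zeros, we obtain an $np\times n$ matrix $H$ such that $K_nHv=v$ for all $v\in\mathcal V$. If $s=0$, put $D=1$ and $H=0$.

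Put $\Theta:=\Delta^{[1]}\cdots\Delta^{[n]}$. Both $\Theta$ and the entries of $\Theta K_n$ are polynomials of degree at most $n^2$ in $q_1^z,\dots,q_r^z$. So $\Theta^nD\in\mathcal E$, and $\Theta\cdot\Theta^nD$ is a nonzero sum with at most $\binom{n^3+n^2+r}{r}$ terms. Hence there is an integer $k$ in the stated range with $\Theta(k)\ne0$ and $D(k)\ne0$. For \eqref{one}, we have $\Theta=1$, and the $i$th block of $K_n(z)$ has degree at most $i-1$ in $q^z$. Then $D$ has degree at most $n(n-1)/2$, which gives the second bound on $k$.

Consider a regular chain that either has finite length or is given by \eqref{pairchain}. The rows of $I-K_nH$ annihilate $\mathcal V$. Using \eqref{iter} in the first case and Lemma~\ref{Ltors} in the second, we get
\[
\xi_k(z)=K_n(z+k)H(z+k)\xi_k(z).
\]
Replace $\operatorname{col}(\eta_{k+1},\dots,\eta_{k+n})$ by $H(z+k)\xi_k(z)$, and replace $\xi_{k+n}$ and all later terms by zero. Recompute $\xi_{k+n-1},\dots,\xi_k$ from \eqref{chain}. By \eqref{iter}, the function $\xi_k$ does not change, so the earlier terms can be kept. By the choice of $k$, the new chain is regular. It has length $k+n$, whence $\xi_0(0)\in\mathcal D_{k+n}$.
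\end{proof}

\section{Damping from an initial state}

We first pass from chains back to solutions, and then estimate the energy from below.

\begin{lemma}\label{Lup}
Each $y_0\in\mathcal D_\kappa$, $\kappa\ge1$, can be damped by any time $T>0$. Moreover, $\mathcal J_T(y_0)\le CT^{1-2\kappa}$ for $T\le1$, where $C$ does not depend on $T$.
\end{lemma}

\begin{proof}
Take a regular chain of length $\kappa$ with $\xi_0(0)=y_0$. By Lemma~\ref{Lsmith}, applied with $PX=0$, we may assume that its entries lie in $\mathbb F_0$. The columns of $\Phi_n(z-n)K_\kappa(z)$ are columns of $K_{n+\kappa}(z-n)$, so they lie in the span of the columns of $K_n(z-n)$. Thus there are $\eta_{1-n},\dots,\eta_0\in\mathbb F^p$ such that
\[
K_n(z-n)\operatorname{col}(\eta_{1-n},\dots,\eta_0)+\Phi_n(z-n)\xi_0=0.
\]
Define $\xi_{-1},\dots,\xi_{-n}$ by \eqref{chain}. Then $\xi_{-n}=0$. Setting all remaining terms equal to zero, we obtain a finitely supported solution of \eqref{chain} for all $j\in\mathbb Z$. The added terms may have poles at $0$.

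Let $f\in\mathcal E$ be a common denominator of all the terms, normalized by $f(z)=z^\nu(1+O(z))$ as $z\to0$. Choose $\phi\in C^\infty(0,\infty)$ such that
\[
\phi(t)=\frac{(-\ln t)^\nu}{\nu!}\ \text{ near }0,\qquad \phi(t)=0\ \text{ for }t\ge\varepsilon,\qquad \tilde\phi(1)=\dots=\tilde\phi(n)=0.
\]
The last requirement consists of finitely many moment conditions, so such a $\phi$ exists for each $\varepsilon>0$. Put
\begin{equation}\label{param}
y:=\sum_{j=1-n}^{\kappa-1}\partial^j(f\xi_j)\phi,\qquad u:=\sum_{j=1-n}^{\kappa}\partial^j(f\eta_j)\phi.
\end{equation}
By \eqref{comm} and \eqref{chain}, on $(0,\infty)$ we have
\[
\ell(y,u)=\sum_j\partial^j\Bigl(f\cdot\bigl(E^{[j]}\xi_{j-1}-A^{[j]}\xi_j-B^{[j]}\eta_j\bigr)\Bigr)\phi=0.
\]

For each $g\in\mathcal E$ and all small $t$,
\[
(g\phi)(t)=\frac1{\nu!}\,\frac{d^\nu}{dz^\nu}\bigl(g(z)t^{-z}\bigr)\Big|_{z=0}.
\]
Hence, near $t=0$, the function $(f\xi_j)\phi$ equals the constant $\xi_j(0)$ for $j\ge0$, and $(f\eta_j)\phi$ equals $\eta_j(0)$ for $j\ge1$. For the other indices, these functions have at most logarithmic singularities and belong to $L_2$. It follows that $y\in W_2^1$ and $u\in L_2$. By \eqref{mellin}, a term of $y$ with index $j=-k<0$ takes the value $(f\xi_{-k})(k)\tilde\phi(k)=0$ at $t=0$. So $y(0)=\xi_0(0)=y_0$. For small $\varepsilon$, condition \eqref{rest} holds with $T=1$.

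Finally, replace $\phi(t)$ by $\phi(t/T)$. A term $x(t)$ with index $j$ in \eqref{param} becomes $T^{-j}x(t/T)$. We obtain a pair that damps the same $y_0$ by the time $T$, and $\|u\|_{L_2}\le CT^{1/2-\kappa}$ for $T\le1$.
\end{proof}

\begin{lemma}\label{Llow}
For each $\kappa\ge1$, there are $C,T_0>0$ such that every damping pair with $T\le T_0$ satisfies
$\operatorname{dist}(y(0),\mathcal D_{\kappa-1})\le CT^{\kappa-1/2}\|u\|_{L_2}$.
\end{lemma}

\begin{proof}
Put $\|x\|_s:=\int_0^\infty t^{s-1}|x(t)|\,dt$, so that $\|x(\rho^{-1}\cdot)\|_s=\rho^s\|x\|_s$. Fix an integer $s\ge\kappa$ so large that, at $z=s+1$, the term of $\Delta$ with the largest base exceeds in modulus the sum of the moduli of the other terms. Then $\|x\|_{s+1}\le C\|\Delta x\|_{s+1}$. Since $\Delta y'=(\operatorname{adj}E)(Ay+Bu)$, we get
\[
s\|y\|_s\le\|y'\|_{s+1}\le C\bigl(\|y\|_{s+1}+\|u\|_{s+1}\bigr)\le CT\|y\|_s+CT^{s+1/2}\|u\|_{L_2}.
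\]
Thus $\|y\|_s\le CT^{s+1/2}\|u\|_{L_2}$ for small $T$.

Multiply the chain \eqref{pairchain} by $T^{-z}$. The result is again a regular chain with $\xi_0(0)=y(0)$. For $|z|\le1/4$ and $k:=s+1$, the preceding bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{small}
|\xi_k(z)|\le CT^{k+1/2}\|u\|_{L_2},\qquad |\eta_j(z)|\le CT^{j-1/2}\|u\|_{L_2},\quad j=\overline{1,k}.
\end{equation}
Let $X=\operatorname{col}(\xi_0,\dots,\xi_k,\eta_1,\dots,\eta_k)$. Let $P$ be the matrix of the linear system formed by \eqref{chain} for $j=\overline{1,k}$ and by the equations $\xi_k=0$, $\eta_\kappa=\dots=\eta_k=0$. Every solution of $PX^0=0$ over $\mathbb F_0$ defines a regular chain of length $\kappa-1$. By \eqref{small}, we have $|PX|\le CT^{\kappa-1/2}\|u\|_{L_2}$ for $|z|\le1/4$. It remains to apply Cauchy's estimates and Lemma~\ref{Lsmith}.
\end{proof}

Lemmas~\ref{Lstab}--\ref{Llow} together prove our first main result.

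\begin{theorem}\label{Tstate}
Let $N=n+\binom{n^3+n^2+r}{r}$. For every system \eqref{sys} and every $T>0$, the set of states that can be damped by the time $T$ is $\mathcal D_N=\bigcup_k\mathcal D_k$. If $y_0\in\mathcal D_\kappa\setminus\mathcal D_{\kappa-1}$, then $\mathcal J_T(y_0)\asymp T^{1-2\kappa}$ as $T\to0$.
\end{theorem}

In view of \eqref{ran} and the last assertion of Lemma~\ref{Lstab}, parts (i) and (ii) of Theorem~\ref{Tone} follow.

\begin{proof}[Proof of Theorem~\ref{Tsharp}]
Fix $1\le\lambda_1<\dots<\lambda_n<q$. The $N$ numbers $\mu_{il}:=\lambda_iq^l$, $i=\overline{1,n}$, $l=\overline{0,n-i}$, are distinct. The nonzero divided-difference weights
$\gamma_{il}:=\prod_{(i',l')\ne(i,l)}(\mu_{il}-\mu_{i'l'})^{-1}$
satisfy
\begin{equation}\label{dd}
\sum_{i,l}\gamma_{il}\mu_{il}^k=0,\qquad k=\overline{0,N-2}.
\end{equation}
Take $A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $B=\operatorname{col}(\gamma_{10},\dots,\gamma_{n0})$. The matrix $A_1=(a_{ij})$ will be strictly upper triangular. Let $w_{i0}$ be the $i$th coordinate row, and for $l=\overline{1,n-i}$ put
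\[
R_{il}:=(\mu_{il}I-A_0)^{-1},\qquad w_{il}:=q\,w_{i,l-1}A_1R_{il}.
\]
The entries of $w_{il}$ with indices below $i+l$ vanish. In particular, $w_{i,n-i}A_1=0$.

We choose the rows $a_i$ of $A_1$, in the order $i=n-1,\dots,1$, so that $w_{il}B=\gamma_{il}$ for all $l$. For $l=0$, this holds already. For $l=\overline{1,n-i}$, it is the linear equation
\[
a_ih_{il}=\gamma_{il},\qquad h_{il}:=q^lR_{i1}A_1R_{i2}\cdots A_1R_{il}B.
\]
Only the entries of $h_{il}$ with indices above $i$ occur here, and they depend only on the rows already chosen. Those with indices above $j:=n-l+1$ vanish. The $j$th entry is a nonzero multiple of $a_{j,j+1}\cdots a_{n-1,n}\gamma_{n0}$. So is $w_{j,n-j}B$, which equals $\gamma_{j,n-j}\ne0$ because $j>i$. Thus the system for $a_i$ is triangular and nonsingular.

The rows $\psi_{ik}:=\sum_l\mu_{il}^kw_{il}$ satisfy $\psi_{ik}=\psi_{i,k-1}(A_0+q^kA_1)$ by the definition of $w_{il}$. Therefore
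\[
\psi_{i0}(A_0+qA_1)\cdots(A_0+q^kA_1)B=\sum_l\gamma_{il}\mu_{il}^k,\qquad k\ge0.
\]
The rows $\psi_{i0}$ form a unitriangular matrix, so they are a basis. By \eqref{dd}, their sum annihilates $K_{N-1}$. No nontrivial combination of them annihilates $K_N$, since the Vandermonde matrix of the $\mu_{il}$ is invertible. Hence $\rank K_N=n$ and $\rank K_{N-1}=n-1$. The assertion on the energy follows from Theorem~\ref{Tone}(ii).
\end{proof}

\section{Damping from an arbitrary history}

The space of histories is infinite-dimensional, and to damp all of them we construct a right inverse of $\ell$. Let $\mathcal A\supset\mathcal E$ be the ring of entire functions $f$ that are real on $\mathbb R$ and satisfy $|f(z)|\le C\rho^{|\re z|}$ for some $C$ and $\rho\ge1$. It acts on functions with compact support in $(0,\infty)$ by $\widehat{fx}=f\hat x$. In the variable $\ln t$, this is a bounded Fourier multiplier. By the Paley--Wiener theorem, it maps $W_2^k$-functions supported in $[\alpha,\beta]$ boundedly to those supported in $[\alpha/\rho,\rho\beta]$. Since $\widehat{x'}(z)=(1-z)\hat x(z-1)$, relation \eqref{comm} remains valid for $j\ge0$.

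The next lemma is a corona-type statement (cf.\ \cite{Ho,CFMS,FC}). We prove it by H\"ormander's method in the form needed here.

\begin{lemma}\label{Lcor}
Under condition (H), there are matrices $X,Z$ over $\mathcal A$ such that $EX+BZ=I$.
\end{lemma}

\begin{proof}
Let $f_1=\Delta,f_2,\dots$ be the minors of order $n$ of $[E,B]$. By Cramer's rule, it suffices to find $g_j\in\mathcal A$ with $\sum f_jg_j=1$. By (H) and the Cauchy--Binet formula, $\sum|f_j|^2$ is bounded away from zero on each vertical strip. Also, $1/\Delta$ is bounded for $|\re z|\ge s$ if $s$ is large. Take a smooth compactly supported function $\chi$ of $\re z$ that equals $1$ for $|\re z|\le s+1$, and put
\[
\varphi_j:=\frac{\chi\,\overline{f_j}}{\sum_k|f_k|^2}+\frac{(1-\chi)\delta_{j1}}{\Delta}.
\]
These functions are bounded, and $\sum f_j\varphi_j=1$. The functions $\omega_{jk}:=\varphi_j\bar\partial\varphi_k$ are bounded and supported in a vertical strip.

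The kernel $\sinh z/(\pi z^2)$ differs from $1/(\pi z)$ by an entire function, so it is a fundamental solution for $\bar\partial$. Its modulus is at most $e^{|\re z|}\min(|z|^{-1},|z|^{-2})$. The integrals of this minimum over vertical strips of a fixed width are uniformly bounded. Hence the convolution $v_{jk}$ of the kernel with $\omega_{jk}$ satisfies $\bar\partial v_{jk}=\omega_{jk}$ and $|v_{jk}(z)|\le Ce^{|\re z|}$. Put
\[
g_j:=\varphi_j+\sum_k(v_{jk}-v_{kj})f_k.
\]
Then $\sum f_jg_j=1$. Moreover, $\bar\partial g_j=0$, because $\sum f_k\varphi_k=1$ and $\sum f_k\bar\partial\varphi_k=0$. Replacing $g_j(z)$ by $\bigl(g_j(z)+\overline{g_j(\bar z)}\bigr)/2$, we obtain the required elements of $\mathcal A$.
\end{proof}

\begin{lemma}\label{Linv}
Under conditions (K) and (H), there is $R>1$ with the following property. For any $0<\alpha<\beta$ and any $g\in L_2$ supported in $[\alpha,\beta]$, the equation $\ell(y,u)=g$ has a solution in $W_2^1\times L_2$ supported in $[\alpha/R,R\beta]$ that depends linearly and continuously on $g$.
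\end{lemma}

\begin{proof}
\emph{Step 1: $\mathcal V=\mathbb F^n$.} Otherwise, some row $w\ne0$ annihilates $\mathcal V$. The rows $\Psi_k:=w\Phi_{k-1}(E^{[k]})^{-1}$, $k\ge1$, satisfy
\[
\Psi_1\neq0,\qquad \Psi_kB^{[k]}=0,\qquad \Psi_kA^{[k]}=\Psi_{k+1}E^{[k+1]}.
\]
Since $\Delta$ has finitely many integer zeros, the orders of the $\Psi_k$ at $z=0$ have a minimum $\nu\in\mathbb Z$. Then the rows $\psi_k:=\lim_{z\to0}z^{-\nu}\Psi_k(z)$ contradict (K).

\emph{Step 2: an operator identity.} Consider polynomials in $\partial$ with coefficients in $\mathcal A$, multiplied according to \eqref{comm}. Let $\mathcal M_l$ be the set of columns $\ell(Y,U)=E\partial Y-AY-BU$, where $Y,U$ are columns of such polynomials with $\deg Y\le l-1$ and $\deg U\le l$. Each $\mathcal M_l$ is a right $\mathcal A$-module, and $\mathcal M_l\partial\subset\mathcal M_{l+1}$. Put $\mathcal M:=\bigcup_l\mathcal M_l$. We claim that
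\begin{equation}\label{ident}
\mathcal A^n\partial^M\subset\mathcal M_M\quad\text{for some }M\ge1.
\end{equation}

Take $X,Z$ from Lemma~\ref{Lcor}. For $v\in\mathcal A^n$, put $Sv:=A\,(Xv)^{[1]}\in\mathcal A^n$. Then
\begin{equation}\label{red}
v\partial-Sv=\ell\bigl((Xv)^{[1]},-Zv\partial\bigr)\in\mathcal M_1.
\end{equation}
Let $\mathcal I$ be the set of $f\in\mathcal A$ such that $\mathcal A^nf\partial^k\subset\mathcal M$ for some $k$. It is an ideal. If $f\in\mathcal I$, then $f^{[-1]}\in\mathcal I$, because
\[
vf^{[-1]}\partial^{k+1}=v\partial f\partial^k=(v\partial-Sv)f\partial^k+(Sv)f\partial^k\in\mathcal M.
\]

By Step 1, for each coordinate vector $\mathbf e_i$ there is a chain over $\mathbb F$ of length $n$ with $\xi_0=-(E^{[1]})^{-1}\mathbf e_i$. Let $f\in\mathcal E\setminus\{0\}$ be a common denominator of these $n$ chains. By \eqref{comm} and \eqref{chain},
\[
\ell\Bigl(\sum_{j\ge1}\partial^jf\xi_j,\ \sum_{j\ge1}\partial^jf\eta_j\Bigr)=-\partial E^{[1]}f\xi_0=\mathbf e_if^{[-1]}\partial.
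\]
So $\mathcal I$ contains $f^{[-1]}$, and hence all the functions $f^{[-j]}=\sum c_\rho\rho^{-j}\rho^z$, $j\ge1$. By the invertibility of the Vandermonde matrix, a linear combination of them is a single exponential $\rho^z$. This is a unit of $\mathcal A$, so $1\in\mathcal I$.

Thus there are $k,l\ge1$ with $\mathbf e_i\partial^k\in\mathcal M_l$ for all $i$, and therefore $\mathcal A^n\partial^k\subset\mathcal M_l$. For $M:=\max(k,l)$, relation \eqref{red} gives
\[
v\partial^M=\sum_{j=0}^{M-k-1}\bigl((S^jv)\partial-S^{j+1}v\bigr)\partial^{M-1-j}+(S^{M-k}v)\partial^k\in\mathcal M_M,
\]
which is \eqref{ident}. Consequently, there are matrices $Y,U$ of degrees at most $M-1$ and $M$, respectively, such that $\ell(Y,U)=\partial^MI$.

\emph{Step 3: removing $M$ moments.} For a pair $(y^1,u^1)\in W_2^1\times L_2$ with compact support in $(0,\infty)$, put $a_0:=0$, $a_k:=\widetilde{y^1}(k)$ and $b_k:=\widetilde{u^1}(k)$. Then
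\begin{equation}\label{mom}
\widetilde{\ell(y^1,u^1)}(k)=E(k)a_{k-1}-A(k)a_k-B(k)b_k,\qquad k\ge1.
\end{equation}
Smooth pairs supported in $(\alpha,\beta)$ realize all values of $a_k,b_k$, $k=\overline{1,M}$. The right-hand sides of \eqref{mom} for $k=\overline{1,M}$ then also take all values. Indeed, a linear relation between them with row coefficients $\psi_1,\dots,\psi_M$, extended by zeros, is a sequence as in (K).

So we can choose such a pair, linearly and continuously in $g$, for which the first $M$ moments of $g-\ell(y^1,u^1)$ vanish. The function $h:=\partial^{-M}\bigl(g-\ell(y^1,u^1)\bigr)$ then belongs to $W_2^M$ and is supported in $[\alpha,q\beta]$. The pair $(y^1+Yh,\ u^1+Uh)$ is the required solution. The number $R$ depends only on $q$ and on the coefficients of $Y$ and $U$.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{Thist}
For every system \eqref{sys}, the following assertions are equivalent.
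\begin{enumerate}
\item[(a)] For some $t_0>0$, each history at $t_0$ can be damped in finite time.
\item[(b)] There is $Q$ such that, for every $t_0>0$, each history at $t_0$ can be damped by the time $Qt_0$, by an extension that depends linearly and continuously on the history.
\item[(c)] Conditions (K) and (H) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c). Extend the control of a given history by zero and solve \eqref{sys} by steps, which gives a pair $(y^0,u^0)$. Take a smooth function $\chi$ equal to $1$ for $t\le Rt_0$ and to $0$ for $t\ge2Rt_0$. On $(t_0,\infty)$, the function $g:=\ell(\chi y^0,u^0)$ is supported in $[Rt_0,2qRt_0]$. Lemma~\ref{Linv} gives a solution of $\ell(y,u)=g$ supported in $[t_0,2qR^2t_0]$. Subtracting it from $(\chi y^0,u^0)$, we obtain (b) with $Q=2q^2R^2$. Clearly, (b) implies (a).

Assume (a). For an integer $T>qt_0$, the extensions obeying \eqref{rest} form a Hilbert space, which restriction maps boundedly into the space of histories. By Baire's theorem and the open mapping theorem, this map is surjective and open for some $T$. Given $g\in L_2(q^{-1}t_0,t_0)$, solve $\ell(y,0)=g$ up to $t_0$ by steps, with $y=0$ for $t\le q^{-1}t_0$, and damp the resulting history. Extending $g$ by zero, we get a pair supported in $[q^{-1}t_0,T]$ with
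\begin{equation}\label{solv}
\ell(y,u)=g\ \text{ on }(0,\infty),\qquad \|y\|_{W_2^1}+\|u\|_{L_2}\le C\|g\|_{L_2}.
\end{equation}
By linearity, the same holds for complex $g$.

Let $|\re z|\le s$, $z\ne0$ and $|\psi|=1$. Apply \eqref{solv} to $g(t)=t^{1-z}\psi^*$. Since $\hat y(z)=-z^{-1}\widehat{y'}(z+1)$, we obtain
\[
t_0-q^{-1}t_0=\psi\bigl(E(z)\widehat{y'}(z)-A(z)\hat y(z)-B(z)\hat u(z)\bigr)\le C_s\bigl(|\psi E(z)|+|\psi B(z)|+|z|^{-1}\bigr).
\]
By Dirichlet's approximation theorem, there are $\tau_k\to\infty$ with $q_j^{\mathrm i\tau_k}\to1$ for all $j$. Replacing $z$ by $z+\mathrm i\tau_k$ and passing to the limit removes the term $|z|^{-1}$. This proves (H).

Let $y_0\in\mathbb R^n$. By (H), we can solve the equations
\[
E(-k)a_{k+1}=A(-k)a_k+B(-k)b_k,\quad k\ge0,\qquad a_0=y_0,
\]
successively. As $E(-k)\to I$ and $A(-k)$ is bounded, we can take $b_k=0$ for large $k$, and then $a_k$ grows at most exponentially. The entire functions $\sum a_kt^k/k!$ and $\sum b_kt^k/k!$ solve \eqref{sys}. Damping their history at $t_0$, we get a damping pair with $\tilde y(0)=y_0$. If a row $w\ne0$ annihilated $\mathcal V$, then by Lemma~\ref{Ltors} its leading Laurent coefficient at $0$ would annihilate every $y_0$. Hence $\mathcal V=\mathbb F^n$.

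Finally, let $\psi_k$ satisfy the relations in (K). For all large $k$, the matrices $E(k+j)$, $j\ge1$, are invertible, $\rank K_n(k)=n$, and $\psi_{k+1}E(k+1)K_n(k)=0$. So only finitely many $\psi_k$ are nonzero. By \eqref{mom} and \eqref{solv}, we have $\sum_k\psi_k\tilde g(k)=0$ for all $g\in L_2(q^{-1}t_0,t_0)$. The moments of $g$ are linearly independent functionals, so all $\psi_k$ vanish. This proves (K).
\end{proof}

For system \eqref{one}, condition (H) is automatic. By Section~3 and Lemma~\ref{Lstab}, condition (K) means that $\rank K_{n(n+1)/2}=n$. This completes the proof of Theorem~\ref{Tone}.

\section{The unique solvability on a temporal tree}

We follow the setting of \cite{Bu,Le}, but measure time from the root. Let $\mathcal T$ be a rooted tree with edges $e_1,\dots,e_m$, of which only $e_1$ is incident to the root. For $j=\overline{1,d}$, the edge $e_j$ ends at an internal vertex $v_j$, and $V_j$ is the set of indices of the edges leaving $v_j$. The remaining edges are rays. Let $\mathcal T_\theta$ be the part of $\mathcal T$ where $t\le\theta$.

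Each edge carries a system \eqref{sys} with its own matrices and with common $n$, $p$ and $q_i$. The delayed values are taken on the path to the root, and $y$ is continuous at the vertices. We write the resulting system as
\[
\ell(y,u)=\mathbf Ey'-\mathbf Ay-\mathbf Bu=0.
\]
Fix weights $\alpha_j>0$, for example the probabilities of the scenarios. Equip $L_2(\mathcal T)$ with the inner product $\langle f,g\rangle:=\sum_j\alpha_j\int_{e_j}f\cdot g\,dt$. The operators $\mathbf E,\mathbf A,\mathbf B$ are bounded, and their adjoints refer to this product. Consider the variational problem
\begin{equation}\label{var}
\langle u,u\rangle\to\min,\qquad \ell(y,u)=0,\qquad y(0)=y_0,
\end{equation}
under condition \eqref{rest} with $T=T_j$ on each ray $e_j$.

Assume that the matrices on the root edge satisfy
\begin{equation}\label{root}
\sum_{i=1}^rq_i^{1/2}\|E_i\|<1,
\end{equation}
as they do in the retarded case. Then the problem $\ell(y,u)=g$, $y(0)=y_0$, has a unique $W_2^1$-solution on each $\mathcal T_\theta$, which depends continuously on $y_0$ and on $u,g\in L_2$. Indeed, on a short interval $(0,\varepsilon)$, the function $y'$ is the fixed point of a contraction in $L_2$. Beyond this interval, one proceeds by steps.

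\begin{theorem}\label{Ttree}
Let \eqref{root} hold, and let the system on each ray satisfy (K) and (H). Let $Q\ge1$ be a constant from Theorem~\ref{Thist}(b) common to all rays. Suppose that $\theta$ exceeds the times of all vertices and that $T_j\ge qQ\theta$ for all rays. Then, for every $y_0$, problem \eqref{var} has a unique solution, and
\[
\|y\|_{W_2^1(\mathcal T)}+\|u\|_{L_2(\mathcal T)}\le C|y_0|.
\]
Moreover, there is $\psi\in L_2(\mathcal T)$ such that $\zeta:=\mathbf E^*\psi$ belongs to $W_2^1$ on each edge of $\mathcal T_\theta$, and
\[
u=\mathbf B^*\psi,\quad \zeta'=-\mathbf A^*\psi\ \text{ on }\mathcal T_\theta,\qquad
\alpha_j\zeta_j(v_j)=\sum_{\nu\in V_j}\alpha_\nu\zeta_\nu(v_j),\quad j=\overline{1,d},
\]
where $\zeta_j$ is the restriction of $\zeta$ to $e_j$.
\end{theorem}

\begin{proof}
Given $y_0$ and $g\in L_2(\mathcal T_{q\theta})$, solve $\ell(y,0)=g$, $y(0)=y_0$, up to the time $q\theta$. Then apply Theorem~\ref{Thist}(b) on each ray with $t_0=q\theta$. The resulting pair obeys \eqref{rest} on the rays, depends linearly and continuously on $(y_0,g)$, and satisfies $\ell(y,u)=g$ on $\mathcal T$, where $g$ is extended by zero.

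Taking $g=0$, we get an admissible control of norm at most $C|y_0|$. Since $y$ depends continuously on $(y_0,u)$, the admissible controls form a closed affine subspace of $L_2(\mathcal T)$. Its unique element $u$ of least norm gives the solution and the estimate.

Let $(x_g,w_g)$ be the pair constructed above for $y_0=0$. By the Riesz theorem, there is $\psi\in L_2(\mathcal T_{q\theta})$, extended by zero, with $\langle\psi,g\rangle=-\langle u,w_g\rangle$ for all $g$. Take any pair $(x,w)\in W_2^1\times L_2$ supported in $\mathcal T_\theta$, with $x$ continuous and $x(0)=0$. Then $g:=\ell(x,w)$ is supported in $\mathcal T_{q\theta}$, and $(x-x_g,w-w_g)$ is an admissible variation in \eqref{var}. Hence
\[
\langle u,w\rangle=\langle u,w_g\rangle=-\langle\psi,\mathbf Ex'-\mathbf Ax-\mathbf Bw\rangle.
\]
The choice $x=0$ gives $u=\mathbf B^*\psi$ on $\mathcal T_\theta$. The choice $w=0$ gives $\langle\zeta,x'\rangle=\langle\mathbf A^*\psi,x\rangle$. Taking $x$ supported inside one edge, we find that $\zeta\in W_2^1$ and $\zeta'=-\mathbf A^*\psi$ there. For general $x$, integration by parts leaves
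\[
\sum_{j=1}^dx(v_j)\cdot\Bigl(\alpha_j\zeta_j(v_j)-\sum_{\nu\in V_j}\alpha_\nu\zeta_\nu(v_j)\Bigr)=0.
\]
Since the values $x(v_j)$ are arbitrary, the vertex conditions follow.
\end{proof}

Theorem~\ref{Ttree} imposes no rank condition on the bounded edges, which may carry no control at all. It asserts the adjoint equation only on $\mathcal T_\theta$, and the constant $Q$ is not claimed to be optimal. For the scalar equations of \cite{Le}, we have $E=B=1$, so (K) and (H) hold and $\zeta=\psi=u$ on $\mathcal T_\theta$. The vertex conditions then become the Kirchhoff-type conditions found there.

\end{document}
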